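# A SHORT PROOF OF STRONG CONVERGENCE TO A COMMON SOLUTION OF THREE NONLINEAR PROBLEMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ezeora and Bazuaye (2019) stated a strong convergence theorem for an iteration that seeks a common solution of three problems in a real Hilbert space. These are a generalized mixed equilibrium problem and a variational inequality, both with inverse strongly monotone operators, and the fixed point problem for an asymptotically nonexpansive mapping whose constants satisfy $\sum(k_n^2-1)<\infty$. We give a short proof of their theorem from elementary Hilbert space facts. As in their statement, a common solution is assumed to exist. The proof identifies the limit as the common solution of least norm and does not need two of their conditions on the parameters.

## INTRODUCTION

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. Given $\nu>0$, a mapping $B:K\to H$ is *$\nu$-inverse strongly monotone* if
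$$\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2\qquad\forall x,y\in K.$$
Such a mapping is monotone and Lipschitz. Following Goebel and Kirk (1972), a mapping $T:K\to K$ is *asymptotically nonexpansive* if there are constants $k_n\ge1$ with $k_n\to1$ and
$$\|T^nx-T^ny\|\le k_n\|x-y\|\qquad\forall x,y\in K,\ n\ge1.$$
We write $\operatorname{Fix}(T)$ for its set of fixed points.

Let $\varphi:K\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and put $D=\{x\in K:\varphi(x)<\infty\}$. Let $F:K\times K\to\mathbb R$ satisfy, for all $x,y,z\in K$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The *generalized mixed equilibrium problem* asks for $x\in D$ with
$$F(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0\qquad\forall y\in K.\tag{1.1}$$
Its solution set is $GMEP(F,\varphi,B)$. The *variational inequality* for $A:K\to H$ is the special case $VI(K,A)=GMEP(0,0,A)$.

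For $r>0$ and $v\in H$, the notation $u=T_r^{(F,\varphi)}v$ means that $u\in D$ and
$$F(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-v\rangle\ge0\qquad\forall y\in K.\tag{1.2}$$
In particular, $T_r^{(0,0)}$ is the metric projection $P_K$.

Shehu (2011) combined these maps in an iteration involving a nonexpansive mapping. Ezeora and Bazuaye (2019, Theorem 3.1) adapted it to asymptotically nonexpansive mappings as follows.

**Theorem EB.** *Let $F,\varphi$ be as above, and assume a coercivity condition (B1) or the condition (B2) that $K$ is bounded. Let $A,\psi:K\to H$ be $\mu$- and $\alpha$-inverse strongly monotone, respectively, and let $T:K\to K$ be asymptotically nonexpansive. Suppose that*
$$\Omega:=\operatorname{Fix}(T)\cap VI(K,A)\cap GMEP(F,\varphi,\psi)\ne\emptyset.$$
*Starting from $x_1\in K$, let*
$$\begin{cases}y_n=P_K[(1-\alpha_n)x_n],\\ u_n=T_{r_n}^{(F,\varphi)}(y_n-r_n\psi y_n),\\ x_{n+1}=(1-\beta_n)x_n+\beta_nT^nP_K(u_n-s_nAu_n),\end{cases}\tag{1.3}$$
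*where $\alpha_n,\beta_n\in(0,1)$ and*

*(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(ii) $0<c\le r_n\le d<2\alpha$;*

*(iii) $0<a\le s_n\le b<2\mu$;*

*(iv) $0<\liminf\beta_n\le\limsup\beta_n<1$;*

*(v) $\sum(k_n^2-1)<\infty$;*

*(vi) $\sum\alpha_n^2<\infty$ and $r_{n+1}-r_n\to0$.*

*Then $\{x_n\}$ converges strongly to a point of $\Omega$.*

We have corrected misprints in the recursion and in (iv) according to their Corollary 3.2, and written (A3) in its standard form. Conditions (B1) and (B2) belong to the existence theory for (1.2), which the statement presupposes (see Blum and Oettli (1994), Peng and Yao (2009)). We use nothing about $u_n$ except inequality (1.2), so these two conditions play no part below.

The published argument first sets out to prove $x_{n+1}-x_n\to0$ by Suzuki's lemma. It then calls on maximal monotonicity, a demiclosedness theorem, Banach limits, a fixed point theorem of Lim and Xu, and two further lemmas on real sequences. Its first step is delicate, because Suzuki's lemma is applied with a fixed power $T^m$, while (1.3) contains $T^n$. We know of no other proof of Theorem EB.

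For nonexpansive mappings, a shorter route is provided by the subsequence lemmas of Maingé (2008) and Saejung and Yotkaew (2012); see also Aoyama, Kimura and Kohsaka (2012). These select indices at which the residual of one step is small. That alone is insufficient for powers of $T$: if $T=-I$, then $x-T^nx=0$ for every $x$ and every even $n$. One needs small residuals at two consecutive indices.

In this paper we obtain them by adding the previous residual to the squared distance from the expected limit. The resulting quantity satisfies a linear recursive inequality, and convergence follows directly. We need no preliminary proof that $x_{n+1}-x_n\to0$, no division into monotone and non-monotone cases, and none of the results just listed. The equilibrium problem and the variational inequality are treated together by a single inequality. The argument also removes (vi) and identifies the limit.

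## Preliminaries

We use only the following standard facts.

- Bounded sequences in $H$ have weakly convergent subsequences.
- Closed convex sets are weakly closed, and convex lower semicontinuous functions are weakly lower semicontinuous.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $u=P_Cv$ if and only if $u\in C$ and $\langle y-u,u-v\rangle\ge0$ for all $y\in C$.
- For $x,y\in H$ and $t\in[0,1]$,
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

The conclusions of the next two lemmas are known, and we prove them in full. The first rests on the device of Minty (1962), in the form used for bifunctions by Blum and Oettli (1994).

**Lemma 2.1.** *Let $B:K\to H$ be $\nu$-inverse strongly monotone. Put $\Sigma=GMEP(F,\varphi,B)$ and write $S_rx=T_r^{(F,\varphi)}(x-rBx)$ for $x\in K$.*

*(a) $\Sigma$ is closed and convex.*

*(b) If $u=S_rx$ and $q\in\Sigma$, then $\|u-q\|^2\le\|x-q\|^2-\left(1-\frac r{2\nu}\right)\|x-u\|^2$.*

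*(c) If $u_j=S_{r_j}x_j$ with $0<c\le r_j\le2\nu$, and if $x_j\rightharpoonup w$ and $x_j-u_j\to0$, then $w\in\Sigma$.*

**Proof.** For $x\in D$ and $y\in K$, let $G(x,y)$ be the left side of (1.1). Then $G(x,\cdot)$ is convex and lower semicontinuous. On $D$ we have $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$. We claim that
$$\Sigma=\{w\in K:G(y,w)\le0\ \ \forall y\in D\}.\tag{2.2}$$
The inclusion $\subset$ is immediate. If $w$ belongs to the right side, then $w\in D$. For $y\in D$, $0<t<1$ and $z=(1-t)w+ty$,
$$0=G(z,z)\le(1-t)G(z,w)+tG(z,y)\le tG(z,y).$$
Divide by $t$ and let $t\downarrow0$. By (A3), the lower semicontinuity of $\varphi$ and the continuity of $B$, we get $G(w,y)\ge0$. For $y\notin D$ this is trivial. Thus (2.2) holds, and it gives (a).

Now let $u=S_rx$ and $y\in D$. By (A2) and (1.2),
$$G(y,u)\le\langle Bx-By,y-u\rangle+\tfrac1r\langle y-u,u-x\rangle.$$
Writing $y-u=(x-u)-(x-y)$, we see that the first term is at most
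$$\|Bx-By\|\,\|x-u\|-\nu\|Bx-By\|^2\le\tfrac1{4\nu}\|x-u\|^2.$$
Since $2\langle y-u,u-x\rangle=\|x-y\|^2-\|u-y\|^2-\|x-u\|^2$, it follows that
$$2r\,G(y,u)\le\|x-y\|^2-\|u-y\|^2-\left(1-\tfrac r{2\nu}\right)\|x-u\|^2.\tag{2.3}$$
For $y=q\in\Sigma$ the left side is nonnegative, which gives (b). In (c), we have $u_j\rightharpoonup w\in K$, and (2.3) gives $G(y,w)\le\liminf_jG(y,u_j)\le0$ for every $y\in D$. Hence $w\in\Sigma$ by (2.2). ∎

Part (a) of the second lemma goes back to Goebel and Kirk (1972). Part (b) is the demiclosedness principle (see Lin, Tan and Xu (1995)), proved here in the manner of Opial (1967).

**Lemma 2.2.** *Let $T:K\to K$ be asymptotically nonexpansive.*

*(a) $\operatorname{Fix}(T)$ is closed and convex.*

*(b) If $z_j\in K$, $z_j\rightharpoonup w$ and $z_j-Tz_j\to0$, then $Tw=w$.*

**Proof.** For $w\in K$, the function $g_m(z)=\|T^mw-z\|^2-\|w-z\|^2$ is continuous and affine in $z$, and $g_m(w)=\|T^mw-w\|^2$. If $g_m(w)\to0$, then $T^mw\to w$, and so $Tw=\lim T^{m+1}w=w$.

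(a) Closedness follows from the continuity of $T$. For $z\in\operatorname{Fix}(T)$ we have $g_m(z)\le(k_m^2-1)\|w-z\|^2\to0$. As $g_m$ is affine, $g_m(w)\to0$ whenever $w$ is a convex combination of two fixed points.

(b) For fixed $m$, we have $\|z_j-T^mz_j\|\le(1+k_1+\dots+k_{m-1})\|z_j-Tz_j\|\to0$. Hence $\|T^mw-z_j\|\le k_m\|w-z_j\|+o(1)$ as $j\to\infty$, and
$$g_m(w)=\lim_jg_m(z_j)\le(k_m^2-1)\sup_j\|w-z_j\|^2.$$
The right side tends to $0$ as $m\to\infty$. ∎

## MAIN RESULTS

The following theorem contains Theorem EB.

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), and let $\varphi$ be proper, convex and lower semicontinuous. Let $A,\psi:K\to H$ be $\mu$- and $\alpha$-inverse strongly monotone, respectively, and let $T:K\to K$ be asymptotically nonexpansive. Assume that $\Omega\ne\emptyset$. Suppose that $x_1\in K$ and that $\{x_n\},\{y_n\},\{u_n\}$ satisfy (1.3), with $\alpha_n,\beta_n\in(0,1)$ and conditions (i)–(v). Then $\{x_n\}$ converges strongly to the element of least norm in $\Omega$.*

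**Proof.** By Lemmas 2.1(a) and 2.2(a), $\Omega$ is closed and convex. Put $q=P_\Omega0$, so that
$$\langle q,q-w\rangle\le0\qquad\forall w\in\Omega.\tag{3.1}$$
Let $p_n=P_K(u_n-s_nAu_n)$ and $\rho=\min\{1-\frac d{2\alpha},\,1-\frac b{2\mu}\}>0$. Lemma 2.1(b), applied to $(F,\varphi,\psi)$ and to $(0,0,A)$, gives
$$\|p_n-q\|^2\le\|y_n-q\|^2-\rho\left(\|y_n-u_n\|^2+\|u_n-p_n\|^2\right).\tag{3.2}$$
Since $P_K$ is nonexpansive,
$$\|y_n-q\|\le\|(1-\alpha_n)(x_n-q)-\alpha_nq\|.\tag{3.3}$$
Put $M_n=\max\{\|x_n-q\|,\|q\|\}$. These two inequalities give $\|p_n-q\|\le M_n$, and therefore $M_{n+1}\le k_nM_n$. By (v), $\prod k_n<\infty$, so $\{x_n\}$ and $\{p_n\}$ are bounded.

**Step 1. The basic estimate.** By (iv), we can choose $\kappa>0$ with $2\kappa\le\beta_n\min\{\rho,1-\beta_n\}$ for all $n$. Define
$$\begin{aligned}R_n&=\kappa\left(\|y_n-u_n\|^2+\|u_n-p_n\|^2+\|x_n-T^np_n\|^2\right),\\ \sigma_n&=2(1-\alpha_n)\langle q,q-x_n\rangle+\alpha_n\|q\|^2,\\ t_n&=\alpha_n\beta_n,\qquad e_n=(k_n^2-1)\|p_n-q\|^2.\end{aligned}$$
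Then $\{\sigma_n\}$ is bounded, $t_n\to0$, $\sum t_n=\infty$ and $\sum e_n<\infty$. Squaring (3.3) gives $\|y_n-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n\sigma_n$. Also, $\|T^np_n-q\|^2\le\|p_n-q\|^2+e_n$. Hence, by (2.1) and (3.2),
$$\begin{aligned}\|x_{n+1}-q\|^2&=(1-\beta_n)\|x_n-q\|^2+\beta_n\|T^np_n-q\|^2-\beta_n(1-\beta_n)\|x_n-T^np_n\|^2\\ &\le(1-t_n)\|x_n-q\|^2+t_n\sigma_n-2R_n+e_n.\end{aligned}$$
For $n\ge2$, set $E_n=\|x_n-q\|^2+R_{n-1}$. Adding $R_n$ to both sides, we obtain
$$E_{n+1}\le(1-t_n)E_n+t_n\sigma_n-\left[R_n+(1-t_n)R_{n-1}\right]+e_n.\tag{3.4}$$

**Step 2. If $R_{n-1}+R_n\to0$ and $x_n\rightharpoonup w$ along an infinite set of indices $n$, then $w\in\Omega$.**

All limits in this step are taken along that set. For $i=n-1$ and for $i=n$, we have $R_i\to0$ and $\|y_i-x_i\|\le\alpha_i\|x_i\|\to0$. So the mutual distances of the five points
$$x_i,\quad y_i,\quad u_i,\quad p_i,\quad T^ip_i$$
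tend to $0$. Since $x_n$ lies on the segment from $x_{n-1}$ to $T^{n-1}p_{n-1}$, the mutual distances of all ten points tend to $0$.

Lemma 2.1(c), applied to the pairs $(y_n,u_n)$ and $(u_n,p_n)$, now gives $w\in GMEP(F,\varphi,\psi)\cap VI(K,A)$. Moreover, inserting $T^np_n$ and $T^np_{n-1}$ between $x_n$ and $Tx_n$,
$$\|x_n-Tx_n\|\le\|x_n-T^np_n\|+k_n\|p_n-p_{n-1}\|+k_1\|T^{n-1}p_{n-1}-x_n\|\to0.$$
Thus $Tw=w$ by Lemma 2.2(b).

**Step 3. Convergence.** Fix $\varepsilon>0$. We claim that
$$t_n(\sigma_n-\varepsilon)\le R_n+(1-t_n)R_{n-1}\qquad\text{for all large }n.\tag{3.5}$$
Suppose that this fails for infinitely many $n$. Along those indices $\sigma_n>\varepsilon$. Along them also $R_{n-1}+R_n\to0$, because $t_n\to0$ and $\{\sigma_n\}$ is bounded. Pass to a further subsequence on which $x_n\rightharpoonup w$. Then $w\in\Omega$ by Step 2, and (3.1) yields the contradiction
$$\varepsilon\le\lim\sigma_n=2\langle q,q-w\rangle\le0.$$

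By (3.4) and (3.5), we have $E_{n+1}-\varepsilon\le(1-t_n)(E_n-\varepsilon)+e_n$ for all large $n$. So, for large $m$ and all $n\ge m$,
$$E_{n+1}-\varepsilon\le(E_m-\varepsilon)\prod_{i=m}^n(1-t_i)+\sum_{i=m}^ne_i.$$
The product tends to $0$ because $\sum t_i=\infty$. Therefore $\limsup E_n\le\varepsilon+\sum_{i\ge m}e_i$. Letting $m\to\infty$ and then $\varepsilon\to0$ gives $E_n\to0$, and so $x_n\to q$. ∎

**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1, with $T$ nonexpansive and with $T^n$ replaced by $T$ in (1.3). Then $\{x_n\}$ converges strongly to $P_\Omega0$.*

**Proof.** Repeat the proof with $k_n=1$ and with $T$ in place of each power of $T$. The last display of Step 2 becomes $\|x_n-Tx_n\|\le\|x_n-Tp_n\|+\|p_n-x_n\|\to0$. ∎

## Application

Suppose that the proper, convex and lower semicontinuous function $\varphi$ attains its minimum on $K$. Take $F=0$, $A=\psi=0$ and $T=I$, so that $\Omega$ is the set of minimizers. In this case (1.2) is the optimality condition for a proximal step, and (1.3) reads
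$$\begin{cases}y_n=P_K[(1-\alpha_n)x_n],\\ u_n=\operatorname*{arg\,min}_{u\in K}\left\{\varphi(u)+\frac1{2r_n}\|u-y_n\|^2\right\},\\ x_{n+1}=(1-\beta_n)x_n+\beta_nu_n.\end{cases}\tag{4.1}$$
The zero mapping is inverse strongly monotone with every constant. Hence, if $\alpha_n,\beta_n\in(0,1)$ satisfy (i) and (iv), and $0<c\le r_n\le d<\infty$, Theorem 3.1 shows that $\{x_n\}$ converges strongly to the minimizer of least norm.

**Remark 4.1.** Several ideas in the proof are borrowed. Passing from two consecutive powers of $T$ to $T$ itself goes back at least to Schu (1991); see also Sipoş (2020, Lemma 3.1). Examining only the indices at which an estimate is unfavourable is in the spirit of Maingé (2008) and Saejung and Yotkaew (2012). Energies containing a term from the previous step are familiar from inertial methods, as in Alvarez and Attouch (2001). The last paragraph of Step 3 is the usual proof of the lemma of Xu (2002). What is added here is their combination in (3.4) and (3.5), which makes both residuals small at exactly the indices where this is needed.

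**Prototypes.** The choice
$$\alpha_n=\frac1{\sqrt{n+1}},\qquad\beta_n=\frac12,\qquad r_n=\alpha\left(1+\frac{(-1)^n}2\right),\qquad s_n=\mu$$
satisfies (i)–(iv) and violates both parts of (vi).

## REFERENCES

Alvarez F., Attouch H. (2001). An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. 9, 3–11.

Aoyama K., Kimura Y., Kohsaka F. (2012). Strong convergence theorems for strongly relatively nonexpansive sequences and applications. arXiv:1202.1628.

Blum E., Oettli W. (1994). From optimization and variational inequalities to equilibrium problems. Math. Student 63, 123–145.

Ezeora J. N., Bazuaye F. E. (2019). Iterative approximation of common solution of three classes of nonlinear problems. Scientia Africana 18 (3), 143–162.

Goebel K., Kirk W. A. (1972). A fixed point theorem for asymptotically nonexpansive mappings. Proc. Amer. Math. Soc. 35, 171–174.

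Lin P.-K., Tan K.-K., Xu H. K. (1995). Demiclosedness principle and asymptotic behavior for asymptotically nonexpansive mappings. Nonlinear Anal. 24, 929–946.

Maingé P.-E. (2008). Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. 16, 899–912.

Minty G. J. (1962). Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346.

Opial Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73, 591–597.

Peng J. W., Yao J. C. (2009). Strong convergence theorems of an iterative scheme based on the extragradient method for mixed equilibrium problems and fixed point problems. Math. Comput. Model. 49, 1816–1828.

Saejung S., Yotkaew P. (2012). Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. 75, 742–750.

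Schu J. (1991). Iterative construction of fixed points of asymptotically nonexpansive mappings. J. Math. Anal. Appl. 158, 407–413.

Shehu Y. (2011). Iterative method for fixed point problem, variational inequality and generalized mixed equilibrium problems with applications. J. Global Optim., published online.

Sipoş A. (2020). Construction of fixed points of asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces. arXiv:2008.03930.

Xu H. K. (2002). Iterative algorithms for nonlinear operators. J. London Math. Soc. 66, 240–256.
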